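# Maximal Complementarity and Bounded Penalties in Regularized Interior Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior point methods are known for finding maximally complementary multipliers, and augmented Lagrangian methods for converging with a bounded penalty. We ask which of these properties survive when the two are merged, with one barrier subproblem per multiplier update. We first characterize exactly the parameter schedules that guarantee a maximally complementary limit. The result covers convex problems with linear constraints and nonconvex problems under second-order sufficiency, without constraint qualifications. We then show that, for the adaptive updates of De Marchi's regularized interior point method, no choice of constants guarantees both properties, and we locate the sharp threshold between them. Finally, we give an update rule that attains both with linear convergence, globally for convex quadratic programs with bounded solution set and locally under second-order sufficiency alone.

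**AMS MSC.** 65K05, 90C26, 90C30, 90C51.

## 1 Introduction

Degeneracy is common in optimization-based control, where state and input bounds are often active together. Multipliers are then not unique, and it matters which one a solver returns. One of largest support, called *maximally complementary*, separates the strongly active constraints from the weakly active ones. It also matters that the penalty weight stays bounded, because its reciprocal regularizes the linear systems.

Consider the problem
$$\operatorname*{minimize}_x\ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge0, \tag{P}$$
with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ twice continuously differentiable. De Marchi [9] merges the augmented Lagrangian (AL) and interior point (IP) outer loops. With the logarithmic barrier, iteration $k$ approximately solves
$$\operatorname*{minimize}_{x>0}\ \phi_k(x):=f(x)+\frac1{2\rho_k}\|c(x)+\rho_ky^{k-1}\|^2-\mu_k\sum_i\ln x_i \tag{1}$$
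and updates the multiplier. Two separate tests, with thresholds $\theta_\rho$ and $\theta_\mu$, decide whether $\rho_k$ and $\mu_k$ are reduced by factors $\kappa_\rho$ and $\kappa_\mu$. Related schemes appear in [3, 6, 18].

AL methods keep $\rho_k$ away from zero under regularity conditions [1, 5, 8], and [9, §3] refers to this theory for the merged method. They converge locally with a fixed penalty under second-order sufficiency alone [11, 15], but the limit may lie on the relative boundary of the multiplier set. The recent dual analyses [2, 10] address boundedness and convergence of the multipliers.

For IP methods, maximal complementarity is classical in linear programming [12]. The closest result to ours is due to Haeser, Hinder and Ye [13, Thm 3]. It assumes a constraint violation of order $\mu_k$, together with convexity or with star-convexity and a primal convergence rate. In (1), the violation can be of order $\sqrt{\mu_k}$ or larger. Wright [19] finds interior multipliers through auxiliary linear programs, under the Mangasarian–Fromovitz condition and second-order sufficiency at all multipliers. The distinction between slow and fast schedules, when an approximation is coupled with a descent or proximal method, goes back to [4, 7]. The threshold found here lies well inside the fast regime $\sum_k\mu_k/\rho_k<\infty$.

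We ask which parent the merged method takes after, and obtain three answers.

1. A schedule guarantees a maximally complementary limit if and only if
$$\sup_k\ \sqrt{\mu_k}\,\prod_{j=0}^k\Big(1+\frac\delta{\rho_j}\Big)=\infty\qquad\text{for every }\delta>0 \tag{2}$$
(Theorem 4.5). A violation of order $o(\sqrt{\mu_k})$ is also sufficient, whereas $O(\sqrt{\mu_k})$ is not.
2. The tests of [9] guarantee a bounded penalty on regular analytic problems if and only if $\theta_\mu<\kappa_\mu<\theta_\rho^2$. When $\theta_\mu^2<\kappa_\mu$, they guarantee maximal complementarity if and only if $\kappa_\mu>\theta_\rho^2$. No constants guarantee both (Theorem 5.4).
3. Modified tests give both properties and a linear rate, without constraint qualifications or strict complementarity (Theorems 4.9 and 4.10).

**Outline.** Section 2 introduces the optimality notions and Section 3 the algorithm. Section 4 contains the convergence analysis, Section 5 shows that the conditions on the constants are sharp, and Section 6 concludes.

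**Notation.** Norms are Euclidean, $\min$ acts elementwise, and $t^+:=\max\{t,0\}$. The Jacobian of $c$ is $\nabla c$, and $\mathcal L(x,y):=f(x)+\langle y,c(x)\rangle$. An index set used as a subscript selects entries of a vector or columns of a matrix. Bound multipliers are written $s\ge0$, so $s=-z$ in the notation of [9].

## 2 Optimality and Complementarity

For a feasible point $x^*$, let $A:=\nabla c(x^*)$, $B:=\{i: x_i^*>0\}$, and
$$s(y):=\nabla f(x^*)+A^\top y,\qquad \Lambda:=\{y: s(y)\ge0,\ s_B(y)=0\}.$$
We call $(x^*,y^*)$ a *KKT pair* if $y^*\in\Lambda$. We then write $s^*:=s(y^*)$ and $H^*:=\nabla^2_{xx}\mathcal L(x^*,y^*)$.

**Definition 2.1 (Maximal complementarity).** The *strongly active* set is $N:=\{i: s_i(y)>0\text{ for some }y\in\Lambda\}$. The indices outside $B\cup N$ form the *weakly active* set $T$. A multiplier $y^*\in\Lambda$ is *maximally complementary* if $s_N^*>0$.

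By convexity, such multipliers exist whenever $\Lambda\neq\emptyset$. They form the relative interior of $\Lambda$.

**Definition 2.2 (Stable pair).** A KKT pair is *stable* if one of the following holds:

- **(S)** $d^\top H^*d>0$ for all $d\ne0$ with $Ad=0$, $\langle\nabla f(x^*),d\rangle=0$, and $d_i\ge0$ for $i\notin B$;
- **(C)** $f$ is convex and $c$ is affine.

Condition (S) is the usual second-order sufficient condition at one multiplier. Both cases allow $\Lambda$ to be unbounded and $T$ to be nonempty.

**Definition 2.3 (Regular pair).** A KKT pair is *regular* if $A_B$ has full row rank (LICQ) and $H^*$ is positive definite on $\{d: Ad=0,\ d_N=0\}$.

A regular pair satisfies (S) and has $\Lambda=\{y^*\}$.

We shall use Hoffman's bound [16]: the distance to the solution set of a consistent linear system of equations and inequalities is at most a constant times the violation of that system.

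## 3 Approach and Algorithm

A *schedule* is a sequence of positive pairs $(\rho_k,\mu_k)$ with $\sup_k\rho_k<\infty$. A *run* starts from some $y^{-1}$ and consists of points $x^k>0$, $y^k$, and $s_i^k:=\mu_k/x_i^k$ such that
$$\|\nabla_x\mathcal L(x^k,y^k)-s^k\|\le\epsilon_k, \tag{3a}$$
$$\|c(x^k)-\rho_k(y^k-y^{k-1})\|\le2\epsilon_k, \tag{3b}$$
where $\epsilon_k\le\bar\epsilon\mu_k$ for a constant $\bar\epsilon\ge0$. These are the inequalities obtained in [9, Lem. 4.1] for approximate solutions of the subproblems. The run is *exact* if $\bar\epsilon=0$. It *converges to* $(x^*,y^*)$ if $(x^k,y^k,\mu_k)\to(x^*,y^*,0)$. We abbreviate
$$C^k:=\|c(x^k)\|,\quad V^k:=\|\min\{x^k,s^k\}\|,\quad \Delta^k:=y^k-y^{k-1},\quad \nu_k:=\sqrt{\mu_k}.$$

> **Algorithm 3.1.** *Data:* $y^{-1}$; $\rho_0,\mu_0>0$; $\kappa_\rho,\kappa_\mu\in(0,1)$; $\theta_\rho,\theta_\mu\in[0,1)$.
>
> For $k=0,1,2,\dots$
> 1. Find $(x^k,y^k)$ satisfying (3).
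> 2. If $k=0$ or the penalty test passes, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\kappa_\rho\rho_k$.
> 3. If $k=0$ or the barrier test passes, set $\mu_{k+1}=\mu_k$. Otherwise set $\mu_{k+1}=\kappa_\mu\mu_k$.

Let $\sigma:=\sqrt{\kappa_\mu}$, so that $\nu_k\ge\sigma\nu_{k-1}$. We consider two rules.

| | Penalty test | Barrier test |
|---|---|---|
| Rule A | $C^k\le\theta_\rho C^{k-1}$ | $V^k\le\theta_\mu V^{k-1}$ |
| Rule B, with $0<\theta_\rho\le\sigma$ | $C^k\le\max\{\nu_k,\theta_\rho C^{k-1}\}$ | $2^l\le k<2^l+l$ for some integer $l\geq1$ |

Rule A is the method of [9] with constant reduction factors, the latest multiplier as dual estimate, and termination tolerance zero. The geometric inner tolerances of [9] satisfy our requirement when their reduction factor is at most $\kappa_\mu$. That method also confines the dual estimate to a bounded set. A projection onto this set is eventually inactive if the multipliers converge to an interior point, and all our counterexamples have bounded multipliers.

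Rule B accepts any violation below $\sqrt{\mu_k}$ and pauses the barrier parameter for longer and longer stretches. Only $O(\log^2k)$ of the first $k$ iterations are pauses. Hence $\nu_k^{1/k}\to\sigma$ and $\sum_k\nu_k<\infty$.

## 4 Convergence Analysis

Throughout, $(x^*,y^*)$ is a stable pair. We measure the primal error by
$$e(x):=\|c(x)\|+\begin{cases}\|x-x^*\|&\text{in case (S)},\\ \|\nabla f(x)-\nabla f(x^*)\|&\text{in case (C)}.\end{cases}$$
Let $\bar y^k$ be the projection of $y^k$ onto $\Lambda$, and set $D_k:=\|y^k-\bar y^k\|$ and $r_k:=C^k+\nu_k$. The first two lemmas adapt standard growth estimates and error bounds to the barrier setting; cf. [11, 14, 15].

**Lemma 4.1.** *There are $\alpha,R,\tau>0$ such that*
$$\langle\nabla_x\mathcal L(x,y),x-x^*\rangle\ge\langle c(x),y-\bar y\rangle+\alpha e(x)^2-R\|c(x)\|^2 \tag{4}$$
*whenever $x\ge0$, $\bar y\in\Lambda$, and $\|x-x^*\|,\|y-y^*\|,\|\bar y-y^*\|\le\tau$. In case (C), $R$ can be taken arbitrarily small.*

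*Proof.* Let $u:=x-x^*$. In case (S), Taylor expansion gives
$$\langle\nabla_x\mathcal L(x,y),u\rangle=\langle c(x),y-\bar y\rangle+\langle s(\bar y),x\rangle+u^\top H^*u+o(1)\|u\|^2,$$
uniformly as $\tau\to0$. By (S) and compactness of the unit sphere, there are $\alpha_1,R_1>0$ with
$$u^\top H^*u+R_1\big(\|Au\|^2+\langle s^*,u\rangle^2\big)\ge\alpha_1\|u\|^2$$
whenever $u_i\ge0$ for $i\notin B$. For small $\tau$ we have $s(\bar y)\ge s^*/2$, and hence
$$\langle s(\bar y),x\rangle\ge\tfrac12\langle s^*,u\rangle\ge R_1\langle s^*,u\rangle^2.$$
Moreover, $\|Au\|^2=\|c(x)\|^2+o(1)\|u\|^2$. Thus (4) holds with $\alpha=\alpha_1/4$ and $R=R_1+\alpha_1/2$.

In case (C), the left side of (4) equals
$$\langle c(x),y-\bar y\rangle+\langle s(\bar y),x\rangle+u^\top\bar Hu,$$
where $\bar H$ is the average of $\nabla^2f$ on $[x^*,x]$. This matrix is positive semidefinite and locally bounded, and $\bar Hu=\nabla f(x)-\nabla f(x^*)$. For all small $\alpha$, therefore,
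$$u^\top\bar Hu\ge2\alpha\|\bar Hu\|^2\ge\alpha e(x)^2-2\alpha\|c(x)\|^2.\qquad∎$$

Set $\bar\rho:=1/(8R)$. In case (C), the condition $\rho_k\le\bar\rho$ is no restriction.

**Lemma 4.2.** *After shrinking $\tau$, there is $L>0$, independent of the run for given $\bar\epsilon$, with the following properties. If $\|x^k-x^*\|,\|y^k-y^*\|,\mu_k\le\tau$, then (3a) alone implies*
$$e(x^k)+D_k+\|s^k-s(\bar y^k)\|\le Lr_k. \tag{5}$$
*If also $\rho_k\le\bar\rho$, then every $\bar y\in\Lambda$ with $\|\bar y-y^*\|\le\tau$ satisfies*
$$\|y^k-\bar y\|^2+\frac{(C^k)^2-16\epsilon_k^2}{4\rho_k^2}+\frac{2\alpha(C^k)^2-2(n+1)\mu_k}{\rho_k}\le\|y^{k-1}-\bar y\|^2. \tag{6}$$
*If in addition $\|y^{k-1}-y^*\|\le\tau$, the two norms in (6) can be replaced by $D_k$ and $D_{k-1}$, and*
$$C^k\le2\rho_kD_{k-1}+\sqrt{8(n+1)\rho_k}\,\nu_k+4\epsilon_k. \tag{7}$$

*Proof.* Take $\tau\le1$ with $5\bar\epsilon\tau\le1$ and $2\tau\le x_i^*$ for all $i\in B$. Then $s^k\ge0$, $s_B^k=O(\mu_k)$, and $s(y^k)-s^k=O(e(x^k)+\mu_k)$. By Hoffman's bound,
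$$D_k+\|s^k-s(\bar y^k)\|=O(e(x^k)+\mu_k).$$
Since $\langle s^k,x^k-x^*\rangle\le n\mu_k$, (3a) and (4) give
$$\langle c(x^k),y^k-\bar y\rangle+\alpha e(x^k)^2-R(C^k)^2\le n\mu_k+\tau\epsilon_k. \tag{8}$$
With $\bar y=\bar y^k$ we obtain $e(x^k)^2=O(r_k^2+r_ke(x^k))$, which proves (5).

By (3b), the first term in (8) is at least
$$\tfrac{\rho_k}2\big(\|y^k-\bar y\|^2-\|y^{k-1}-\bar y\|^2+\|\Delta^k\|^2\big)-4\tau\epsilon_k,$$
and $\rho_k^2\|\Delta^k\|^2\ge\frac12(C^k)^2-4\epsilon_k^2$. Using $e(x^k)\ge C^k$ and $R\le1/(8\rho_k)$ yields (6). The last assertions follow by choosing $\bar y=\bar y^{k-1}$. ∎

**Lemma 4.3.** *If a run of Algorithm 3.1 converges to $(x^*,y^*)$ and $\rho_k\to0$, then $C^k=o(\nu_k)$.*

*Proof.* By (5) and (7), $a_k:=C^k/\nu_k$ satisfies $a_k\le(2L\rho_k/\sigma)(a_{k-1}+1)+o(1)$. Hence $a_k\to0$. ∎

The next result is the core of the analysis. To reach the relative boundary of $\Lambda$, the multipliers must converge at the speed of a pure AL method, and the barrier must vanish at least as fast.

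**Theorem 4.4.** *Let a run converge to $(x^*,y^*)$, and suppose that $\rho_k\le\bar\rho$ for all large $k$ or that $C^k=O(\nu_k)$. If $y^*$ is not maximally complementary, there is $M>0$ such that, for all large $k$,*
$$\nu_k\le MC^k\qquad\text{and}\qquad\sum_{j>k}\frac{C^j}{\rho_j}\le MC^k. \tag{9}$$
*In particular, $C^k=o(\nu_k)$ implies maximal complementarity.*

*Proof.* All estimates are meant for large $k$.

*Step 1: an inward direction.* The set $J:=\{i\in N:s_i^*=0\}$ is nonempty. The subspace $W:=\{w:(A^\top w)_j=0\text{ for }j\notin N\}$ contains $\Lambda-y^*$. The function
$$w\mapsto\tfrac12\|w\|^2-\sum_{j\in J}\ln(A^\top w)_j$$
is coercive on $W$, and it is finite at $y-y^*$ for any maximally complementary $y$. Let $w$ be its minimizer on $W$ and put $v:=A^\top w$. Then $v_J>0$, and stationarity gives
$$\langle w,y-y^*\rangle=\sum_{j\in J}s_j(y)/v_j\qquad\text{for all }y\in\Lambda.$$
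Fix $i\in J$ and set $E_k:=\langle w,y^*-y^k\rangle$. Taking $y=\bar y^k$ shows that
$$E_k+s_i(\bar y^k)/v_i\le\|w\|D_k. \tag{10}$$

We have $c(x^k)=A(x^k-x^*)+O(r_k^2)$, by (5) in case (S) and trivially in case (C). The vector $v$ vanishes outside $N$, and $x_j^k=\mu_k/s_j^k=O(\mu_k)$ for $j\in N\setminus J$. So (3b) gives a constant $L_1>0$ with
$$\rho_k(E_{k-1}-E_k)\ge v_ix_i^k-L_1r_k^2. \tag{11}$$

*Step 2: two kinds of iterations.* Choose $K\ge1$ with $\alpha K^2\ge2(n+1)$. Call $k$ *far* if $C^k>K\nu_k$, and *near* otherwise. If $C^k=O(\nu_k)$, enlarge $K$ so that no index is far. Under either hypothesis, far indices then have $\rho_k\le\bar\rho$.

For far $k$ we have $r_k\le2C^k$ and $\epsilon_k=o(C^k)$, so Lemma 4.2 gives
$$D_{k-1}^2\ge D_k^2+\frac{\alpha r_k^2}{4\rho_k}+\frac{r_k^2}{64\rho_k^2}.$$
Put $\gamma:=\min\{1/8,\alpha/(8L)\}$. As $D_k\le Lr_k$, the right side is at least $(D_k+\gamma r_k/\rho_k)^2$. Thus far indices satisfy
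$$\rho_k(D_{k-1}^2-D_k^2)\ge\tfrac\alpha4r_k^2,\qquad \rho_k(D_{k-1}-D_k)\ge\gamma r_k. \tag{12}$$

For near $k$ we use $\rho_k\|\Delta^k\|\le C^k+2\epsilon_k\le r_k\le(K+1)\nu_k$ to obtain
$$\rho_k(D_{k-1}^2-D_k^2)\ge-2Lr_k^2,\quad \rho_k(D_{k-1}-D_k)\ge-r_k,\quad x_i^k\ge\frac{r_k^2}{(K+1)^2s_i^k}. \tag{13}$$

*Step 3: a bound on $s_i^k$.* Let $\Psi_k:=E_k+(4L_1/\alpha)D_k^2$. For far $k$, (11) and (12) give $\Psi_{k-1}\ge\Psi_k$. For near $k$, the same follows from (11) and (13), because $s_i^k\to0$. Since $\Psi_k\to0$, we conclude that $\Psi_k\ge0$. Now (10) and (5) yield $s_i^k\le L_2r_k$ for some $L_2>0$.

*Step 4: a uniform decrease.* Let $\beta:=v_i/(2L_2(K+1)^2)$ and $\Phi_k:=E_k+\beta D_k$. By Step 3 and (13), near indices have $v_ix_i^k\ge2\beta r_k$. Hence $\rho_k(\Phi_{k-1}-\Phi_k)$ is at least $\beta r_k-L_1r_k^2$ for near $k$, and at least $\beta\gamma r_k-L_1r_k^2$ for far $k$. In both cases,
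$$\tfrac12\beta\gamma\,r_k\le\rho_k(\Phi_{k-1}-\Phi_k)\le(\|w\|+\beta)(C^k+2\epsilon_k).$$
As $\epsilon_k=o(r_k)$, this gives $r_k=O(C^k)$. Dividing the left inequality by $\rho_k$, summing, and using (10), we find
$$\tfrac12\beta\gamma\sum_{j>k}\frac{r_j}{\rho_j}\le\Phi_k\le(\|w\|+\beta)Lr_k=O(C^k).\qquad∎$$

We can now characterize the schedules. Write $\pi_k(\delta):=\prod_{j=0}^k(1+\delta/\rho_j)$, with $\pi_{-1}(\delta):=1$. The worst case already occurs in one variable, for the problem
$$\operatorname*{minimize}_x\ \tfrac h2x^2\quad\text{subject to}\quad x=0,\quad x\ge0, \tag{$Q_h$}$$
with $h>0$. It satisfies both (S) and (C), and $\Lambda=[0,\infty)$.

**Theorem 4.5.** *Consider a schedule with $\mu_k\to0$.*

*(i) If (2) holds, every run that converges to a stable pair, with $\rho_k\le\bar\rho$ for large $k$, has a maximally complementary limit.*

*(ii) If (2) fails, there is $h>0$ such that the exact run on $(Q_h)$ from any sufficiently negative $y^{-1}$ converges to $(0,0)$, which is not maximally complementary.*

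*Proof.* (i) Suppose that (9) holds. Put $\delta:=1/M$ and $S_k:=\sum_{j>k}C^j/\rho_j$. Then
$$S_{k-1}=S_k+C^k/\rho_k\ge(1+\delta/\rho_k)S_k$$
for large $k$, so $\pi_k(\delta)S_k$ is bounded. Consequently
$$\pi_k(\delta)\nu_k\le M\pi_k(\delta)\rho_kS_{k-1}=M(\rho_k+\delta)\pi_{k-1}(\delta)S_{k-1}$$
is bounded too, contradicting (2).

(ii) Let $\pi_k(\delta)\nu_k$ be bounded. Put $h:=2/\delta$ and $\pi_k:=\pi_k(1/h)$. Since $\{\rho_k\}$ is bounded, $\pi_k\to\infty$ and $\pi_k/\pi_k(\delta)$ decays geometrically. Hence $\Sigma:=\sqrt h\sum_k\pi_k\nu_k$ is finite. With $t_k:=-y^k$, the exact run satisfies
$$hx^k-s^k=t_k,\qquad t_{k-1}=t_k+x^k/\rho_k.$$
As $\min\{hx^k,s^k\}\le\sqrt h\,\nu_k$, the first equation gives $t_k\le hx^k\le t_k^++\sqrt h\,\nu_k$. The second then gives
$$\pi_kt_k\le\pi_{k-1}t_{k-1},\qquad \pi_{k-1}t_{k-1}^+\le\pi_kt_k^++\sqrt h\,\pi_k\nu_k.$$
If $t_{-1}>\Sigma$, it follows for all $k$ that
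$$0<t_{-1}-\Sigma\le\pi_kt_k\le\pi_khx^k\le t_{-1}+\Sigma. \tag{14}$$
Therefore $(x^k,y^k)\to(0,0)$. ∎

For constant $\rho_k$, condition (2) says that $\limsup_k\mu_k^{1/k}=1$. So no linearly convergent barrier schedule is safe for all problems if the penalty is fixed in advance. If instead $\rho_k=O(\sqrt{\mu_k})$, then (2) holds however fast $\mu_k$ decays. Linear programs need no condition at all.

**Proposition 4.6.** *If $f$ and $c$ are affine, every run converging to a KKT pair has a maximally complementary limit.*

*Proof.* Otherwise Step 1 of the proof of Theorem 4.4 applies, and (11) holds with $\mu_k$ in place of $r_k^2$. Since $x_i^k/\mu_k\to\infty$, the sequence $E_k$ eventually decreases to zero, so $E_k\ge0$. Here $s(y^k)-s^k=O(\mu_k)$, and Hoffman's bound gives $D_k=O(\mu_k)$. Then (10) yields $s_i^k=O(\mu_k)$, contradicting $x_i^k\to0$. ∎

We turn to the adaptive rules, beginning with Rule A.

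**Proposition 4.7.** *Under Rule A with $\kappa_\mu>\theta_\rho^2$, every run converging to a stable pair has a maximally complementary limit.*

*Proof.* If $\rho_k\to0$, Lemma 4.3 gives $C^k=o(\nu_k)$. Otherwise the penalty test passes for all large $k$, and $C^k=o(\nu_k)$ because $\theta_\rho<\sigma$. Theorem 4.4 applies in both cases. ∎

**Proposition 4.8.** *Let $f$ and $c$ be analytic. Under Rule A with $\theta_\mu<\kappa_\mu<\theta_\rho^2$, every exact run converging to a regular pair has $\inf_k\rho_k>0$.*

*Proof.* *Step 1: stability.* Call $(x,y,s)$ *$\mu$-centered* if $x>0$, $s=\nabla_x\mathcal L(x,y)$, and $x_is_i=\mu$ for all $i$. We claim that two points near $(x^*,y^*,s^*)$, centered for the same $\mu>0$, satisfy
$$\|(x,y,s)-(x',y',s')\|\le L'\|c(x)-c(x')\| \tag{15}$$
with $L'$ independent of $\mu$.

Otherwise, normalized differences accumulate at some $(d_x,d_y,d_s)\ne0$ with $Ad_x=0$ and $H^*d_x+A^\top d_y=d_s$. The identity $(x_i-x_i')s_i+x_i'(s_i-s_i')=0$ gives $(d_x)_N=0$, $(d_s)_B=0$, and $\langle d_x,d_s\rangle\le0$. Hence $d_x^\top H^*d_x\le0$, so $d_x=0$. The LICQ then gives $d_y=0$ and $d_s=0$, a contradiction.

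*Step 2: the central path.* The point $x^*$ is a strict local minimizer and, by the LICQ, a limit of positive feasible points. Therefore the minimizers of $f-\mu\sum_i\ln x_i$ over the positive feasible points of a small closed ball tend to $x^*$ as $\mu\to0$. By the LICQ they have multipliers, which tend to $y^*$. This provides feasible $\mu$-centered points $(x(\mu),y(\mu),s(\mu))$, locally unique by (15). By (5), they lie within $O(\sqrt\mu)$ of their limit; cf. [20].

The graph of this path is locally semianalytic. By the curve selection lemma [17], any point in the closure of a semianalytic set is the endpoint of an arc that is analytic up to that endpoint and otherwise lies in the set. So each coordinate of the path, minus its limit, either vanishes for small $\mu$ or is asymptotic to $a\mu^p$ with $a\ne0$ and $p\ge1/2$.

*Step 3: the barrier test.* Suppose that $\rho_k\to0$. By Lemma 4.3 and (15), the iterates are within $o(\nu_k)$ of the path points with parameter $\mu_k$.

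For $i\in T$, both $x_i(\mu)$ and $s_i(\mu)$ are asymptotic to positive multiples of $\sqrt\mu$, since their product is $\mu$. For $i\notin T$, we have $\min\{x_i^k,s_i^k\}\sim\mu_k/(x_i^*+s_i^*)$. Thus $V^k$ is asymptotic to a positive multiple of $\nu_k$ or of $\mu_k$, and
$$\liminf_k V^k/V^{k-1}\ge\kappa_\mu>\theta_\mu.$$
Hence $\mu_k=\kappa_\mu\mu_{k-1}$ for all large $k$.

*Step 4: the penalty test.* Let $P^k:=y(\mu_k)-y(\mu_{k-1})$. By (15),
$$\|\Delta^k-P^k\|\le L'\big(\rho_k\|\Delta^k\|+\rho_{k-1}\|\Delta^{k-1}\|\big).$$
If $y(\cdot)$ is constant, then $\|\Delta^k\|\le o(1)\|\Delta^{k-1}\|$.

Otherwise $\|P^k\|/\|P^{k-1}\|\to\kappa_\mu^p\le\sigma<\theta_\rho$ for some $p\geq1/2$. The ratios $a_k:=\|\Delta^k\|/\|P^k\|$ then obey $|a_k-1|\le o(1)(a_k+a_{k-1})$, so they are bounded and tend to one.

In both cases $\|\Delta^k\|\le\theta_\rho\|\Delta^{k-1}\|$ for large $k$. Since $\rho_k\le\rho_{k-1}$, the penalty test passes for all large $k$, contradicting $\rho_k\to0$. ∎

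The conditions in Propositions 4.7 and 4.8 exclude each other. Rule B removes the conflict, and it needs neither regularity nor analyticity.

**Theorem 4.9.** *Let a run under Rule B converge to a stable pair. Then $\rho_k$ is eventually constant, $y^*$ is maximally complementary, and*
$$e(x^k)+D_k=O(\nu_k),\qquad\limsup_k\|y^k-y^*\|^{1/k}\le\sqrt{\kappa_\mu}.$$
*For large $k$ we have $N=\{i:x_i^k<\mu_k^{3/4}\}$ and, in case (S), $B=\{i:x_i^k>\mu_k^{1/4}\}$.*

*Proof.* If $\rho_k\to0$, Lemma 4.3 shows that the penalty test passes for all large $k$, which is absurd. So $\rho_k$ is eventually constant. The test then gives $C^k/\nu_k\le\max\{1,C^{k-1}/\nu_{k-1}\}$, whence $C^k=O(\nu_k)$. The rates follow from (5) and $\|\Delta^k\|=O(\nu_k)$.

If $y^*$ were not maximally complementary, (9) would give $\sum_{j>k}\nu_j=O(\nu_k)$. But at $k=2^l$ this sum is at least $l\nu_k$.

Finally, $x_N^k=O(\mu_k)$ because $s_N^*>0$, while $x_B^k\to x_B^*>0$. For $i\in T$, (5) gives $s_i^k=O(\nu_k)$, so $x_i^k/\nu_k$ is bounded away from zero. In case (S), (5) also bounds it above. ∎

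It remains to show that runs under Rule B converge.

**Theorem 4.10.** *Exact runs under Rule B are well defined and converge to a stable pair in the following cases.*

*(i) (P) is a convex quadratic program with a nonempty bounded solution set, and the initial data are arbitrary. The primal limit then has maximal support among all solutions.*

*(ii) (S) holds at a KKT pair $(x^*,y^\circ)$, and the $x^k$ are taken in a ball of radius $\varrho$ around $x^*$. Here first $\rho_0$, then $\varrho$, and then $\mu_0$ and $\|y^{-1}-y^\circ\|$ are chosen sufficiently small.*

*Proof.* (i) Let $H:=\nabla^2f$, let $(\bar x,\bar y)$ be a KKT pair, and put $\bar s:=\nabla_x\mathcal L(\bar x,\bar y)$. The solution set is
$$X=\{x\ge0: c(x)=0,\ Hx=H\bar x,\ \langle\bar s,x\rangle=0\}.$$
A recession direction in the orthant of the quadratic part of $\phi_k$ would also be one of $X$. So that part grows at least linearly, and (1) has a minimizer.

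Set $G_k:=(x^k-\bar x)^\top H(x^k-\bar x)+\langle\bar s,x^k\rangle\ge0$. Expanding $\langle s^k,x^k-\bar x\rangle\le n\mu_k$ gives
$$G_k+\frac{(C^k)^2}{2\rho_k}+\frac{\rho_k}2\|y^k-\bar y\|^2\le\frac{\rho_k}2\|y^{k-1}-\bar y\|^2+n\mu_k.$$
Since $\rho_k$ is nonincreasing and $\sum_k\mu_k<\infty$, summation shows that $G_k\to0$ and $C^k\to0$. By Hoffman's bound, $\operatorname{dist}(x^k,X)\to0$.

For $x',x''\in X$ we have $\langle s^k,x'-x''\rangle=0$, that is,
$$\sum_ix_i'/x_i^k=\sum_ix_i''/x_i^k.$$
Let $x''$ be a limit point, with support $I$. Passing to the limit shows that every $x'\in X$ is supported in $I$ and satisfies $\sum_{i\in I}x_i'/x_i''=|I|$. If $x'$ is also a limit point, symmetry gives
$$\sum_{i\in I}\Big(\frac{x_i'}{x_i''}+\frac{x_i''}{x_i'}\Big)=2|I|,$$
so $x'=x''$. Thus $x^k$ converges to a solution $x^*$ of maximal support.

For exact runs in case (C), the proofs of Lemmas 4.1–4.3 do not use the closeness of any multiplier to $y^*$. The first paragraph of the proof of Theorem 4.9 therefore applies. It gives $D_k\to0$ and $\|\Delta^k\|=O(\nu_k)$, so $y^k$ converges to a point of $\Lambda$.

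(ii) Apply Lemmas 4.1 and 4.2 at $(x^*,y^\circ)$. Shrink $\tau$ so that (S) holds at every multiplier within distance $\tau$ of $y^\circ$. Take $\rho_0\le\bar\rho$ with
$$2L\rho_0\le\theta_\rho/2,\qquad 2L\rho_0/\sigma+\sqrt{8(n+1)\rho_0}\le1/2.$$
Take $\varrho\le\tau$ such that $\|c(x)\|\le\rho_0\tau/2$ on the ball, and put $\eta:=\min\{\tau,\alpha\varrho\}/2$. Finally, require $\mu_0\le\tau$, $n\mu_0<\alpha\varrho^2/2$, and
$$b_k:=\|y^{-1}-y^\circ\|^2+\frac{2(n+1)}{\rho_0}\sum_{j<k}\mu_j\le\eta^2\qquad\text{for all }k.$$

Suppose inductively that $\rho_k=\rho_0$ and $\|y^{k-1}-y^\circ\|^2\le b_k$. For $x>0$ in the ball, $y^{k-1}+c(x)/\rho_0$ is within $\tau$ of $y^\circ$. So (4) gives
$$\langle\nabla\phi_k(x),x-x^*\rangle\ge\alpha e(x)^2-\eta e(x)-n\mu_k,$$
which is positive on the boundary sphere. A minimizer of $\phi_k$ over the positive points of the ball is therefore interior, and a stationary point exists.

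For any stationary point $x^k$ in the ball, (6) gives $\|y^k-y^\circ\|^2\le b_{k+1}$. For $k\ge1$, (5) and (7) give $C^k\le\frac12\theta_\rho C^{k-1}+\frac12\nu_k$, so $\rho_{k+1}=\rho_0$. This completes the induction.

As before, $C^k=O(\nu_k)$, so $y^k$ converges. By (5), $x^k\to x^*$ and the dual limit lies in $\Lambda$. It is within $\tau$ of $y^\circ$, and hence satisfies (S). ∎

## 5 Sharpness Results

This section treats exact runs under Rule A. We use two observations.

First, bounded multipliers imply $C^k\to0$. Indeed, either $\rho_k\to0$, and $C^k=\rho_k\|\Delta^k\|$, or the penalty test passes for all large $k$.

Second, suppose that $\theta_\mu^2<\kappa_\mu$. We *pad* a problem by adding $n'$ nonnegative variables with cost $\frac12x_j^2$ that do not enter $c$. They satisfy $x_j^k=s_j^k=\nu_k$, while $\min\{x_i^k,s_i^k\}\le\nu_k$ for every index. Hence
$$(V^k/V^{k-1})^2\ge\kappa_\mu n'/(n+n').$$
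For large $n'$ the barrier test always fails, so $\nu_k=\sigma\nu_{k-1}$ for $k\ge2$. Padding preserves stability and regularity.

**Example 5.1 (Unbounded penalty for $\kappa_\mu\le\theta_\mu$).** Take $n=m=1$, $f=0$, and $c(x)=x-1$, with arbitrary initial data. The run satisfies
$$y^k=s^k=\mu_k/x^k,\qquad x^k-1=\rho_k\Delta^k.$$
These equations give $0<y^k\le\max\{y^{k-1},\mu_k\}$, so $x^k\to1$. If $\mu_k$ were eventually constant, $V^k$ would have a positive limit and the barrier test would fail. Hence the run converges to the regular pair $(1,0)$. For large $k$ we have $V^k=y^k$ and $\Delta^k=\mu_k-\mu_{k-1}+o(\mu_k)$.

Suppose that $\rho_k=\rho$ for all large $k$. If $\mu_k=\mu_{k-1}$ for a large $k$, then $C^k=o(\mu_k)$ and $V^k/V^{k-1}$ is close to one. The barrier test fails, so $C^{k+1}\sim\rho(1-\kappa_\mu)\mu_k$. This violates the penalty test.

Therefore $\mu_k=\kappa_\mu\mu_{k-1}$ for all large $k$. Then $x^k<1$, and the penalty test gives $x^k>x^{k-1}$. It follows that $V^k<\kappa_\mu V^{k-1}\le\theta_\mu V^{k-1}$, so $\mu_{k+1}=\mu_k$, a contradiction. Thus $\rho_k\to0$.

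**Example 5.2 (Unbounded penalty for $\theta_\mu<\kappa_\mu$ and $\theta_\rho^2\le\kappa_\mu$).** Pad the problem with $f=\frac12(x_1-1)^2$ and $c=x_2-x_1+1$, and take $\rho_0\le\kappa_\mu$. Stationarity reads
$$y^k=\mu_k/x_2^k>0,\qquad x_1^k=1+y^k+\mu_k/x_1^k>1.$$
Put $\omega_k:=y^k/\nu_k$, $g_k:=-c(x^k)/\nu_k$, and $F(\omega):=\omega-1/\omega$. For $k\ge2$,
$$g_k=F(\omega_k)+\nu_k/x_1^k,\qquad\omega_{k-1}=\sigma(\omega_k+g_k/\rho_k). \tag{16}$$
If $g_k\le0$, then $\omega_k<1$ and $\omega_{k-1}<\sigma$. In particular $y^k\le\max\{y^{k-1},\nu_k\}$, so $C^k\to0$. Also $(y^k)^2\le\mu_k+C^ky^k$, so the run converges to the regular pair with $x_1^*=1$, $x_2^*=0$, and $y^*=0$.

Suppose that $\rho_k=\rho$ for all large $k$. As $\theta_\rho\le\sigma$, the penalty test makes $|g_k|$ eventually nonincreasing. Since $0<y^k\to0$, we have $g_k>0$ infinitely often. For large $k$, $g_{k-1}>0$ implies $F(\omega_{k-1})>-\nu_{k-1}>F(\sigma)$. Hence $\omega_{k-1}>\sigma$, and so $g_k>0$.

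It follows that $g_k$ eventually decreases to some $g\ge0$, and $\omega_k\to\omega:=F^{-1}(g)$. Iterating the second equation in (16) gives
$$\omega_{k-1}-\omega=\sum_{j\ge0}\sigma^{j+1}\frac{g_{k+j}-g}\rho\ge\frac\sigma\rho(g_k-g).$$
Since $F'\ge1$ and $x_1^k\le2$ eventually, the numbers $a_k:=(g_k-g)/\nu_k\ge0$ satisfy
$$a_{k-1}\ge\frac{\sigma^2}\rho a_k+\frac12\ge a_k+\frac12.$$
This is impossible, so $\rho_k\to0$.

**Example 5.3 (A boundary multiplier for $\theta_\mu^2<\kappa_\mu\le\theta_\rho^2$).** Pad $(Q_h)$, and let $x^k$ denote the original variable.

If $\sigma<\theta_\rho$, choose $h$ with $q:=h\rho_0/(1+h\rho_0)\in(\sigma,\theta_\rho)$. For the constant penalty $\rho_0$ we have $\pi_k(1/h)=q^{-k-1}$, so $\Sigma<\infty$. By (14),
$$\frac{C^k}{C^{k-1}}\le q\,\frac{t_{-1}+\Sigma}{t_{-1}-\Sigma}\le\theta_\rho$$
for all sufficiently negative $y^{-1}$. These runs thus obey Rule A, and they converge to $y^*=0$.

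If $\sigma=\theta_\rho$, put $\rho:=\kappa_\rho\rho_0$ and $\lambda:=\sigma/(\rho(1-\sigma))$, and take $h>\lambda$. For $k\ge1$ define
$$x^k:=\nu_k/\sqrt{h-\lambda},\qquad y^k:=-\lambda x^k.$$
Then $hx^k+y^k=\mu_k/x^k$, and $x^k=\rho\Delta^k$ for $k\ge2$. Complete the run backwards: set $y^0:=y^1-x^1/\rho_0$, let $x^0>0$ solve $\mu_0/x^0-hx^0=y^0$, and set $y^{-1}:=y^0-x^0/\rho_0$.

Since $\mu_1=\mu_0$, we have $0<h(x^0-x^1)<x^1/\rho_0$, so $x^1/x^0>h\rho_0/(1+h\rho_0)>\sigma$. The penalty test therefore fails at $k=1$ and passes with equality afterwards. This run obeys Rule A and converges to $y^*=0$. It also shows that $o(\nu_k)$ cannot be replaced by $O(\nu_k)$ in the last assertion of Theorem 4.4.

To summarize, consider two properties of the constants in Rule A, each required for all problems and initial data.

- **Bounded penalty:** every exact run with analytic data that converges to a regular pair has $\inf_k\rho_k>0$.
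- **Maximal complementarity:** every run that converges to a stable pair has a maximally complementary limit.

**Theorem 5.4.** *Rule A has the bounded penalty property if and only if $\theta_\mu<\kappa_\mu<\theta_\rho^2$. It has the maximal complementarity property if $\kappa_\mu>\theta_\rho^2$, and it lacks it if $\theta_\mu^2<\kappa_\mu\le\theta_\rho^2$. No choice of constants has both properties, even for convex quadratic programs.*

*Proof.* The first assertion follows from Proposition 4.8 and Examples 5.1 and 5.2. The second follows from Proposition 4.7 and Example 5.3. All three examples are convex quadratic programs, and their parameter ranges together cover every choice of constants. ∎

## 6 Conclusion

A regularized interior point method does not automatically inherit the strengths of both its parents. Condition (2) says exactly which schedules preserve maximal complementarity. With separate progress tests, this guarantee is incompatible with that of a bounded penalty. Comparing the violation with $\sqrt{\mu_k}$ and occasionally pausing the barrier parameter recovers both, and it identifies the strongly active bounds without auxiliary problems.

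Our results concern the logarithmic barrier and the outer iterations. For Rule A, we have not decided maximal complementarity when $\kappa_\mu\le\min\{\theta_\mu^2,\theta_\rho^2\}$, a range in which the bounded penalty property already fails. The practical performance of Rule B remains to be tested.
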